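\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\SL}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Testing space-time trends in extremes when the number of stations is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint distribution of tests for trend and homogeneity in extremes, based on the $k$ largest observations pooled over $m$ stations, is approximated with $m$ allowed to grow. Spatial dependence is arbitrary and may change from day to day, and serial dependence with finite memory is permitted. For nondegenerate statistics the error in the joint distribution function is at most of order $(m/k)^{1/4}\log k$, apart from the bias. This order is attained once $m$ exceeds a fixed power of $k/m$. Hence the Gaussian approximation holds for all dependence structures if and only if $(\log m)^4=o(k/m)$. The limitation comes from estimating the threshold.

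For independent days, a multiplier bootstrap is proven to give simultaneous critical values over the same range.
\end{abstract}

\vspace{0.5cm}\noindent{\bf Key words}: Gaussian approximation; Multiple testing; Multiplier bootstrap; Non-identical distribution; Peaks-over-threshold; Scedasis; Trend.

\section{Introduction}

Whether heavy rainfall is becoming more frequent, and where, is usually examined on a whole network, with one test for each station. The network may be large while each record contains few extremes. We ask how many stations can be examined jointly by means of the usual Gaussian approximation.

Einmahl, de Haan and Zhou (2016) described the frequency of high exceedances in one series by a scedasis function. Ferreira, Friederichs, de Haan, Neves and Schlather (2017) carried this over to $m$ stations, with a single threshold determined by the $k$ largest of all observations. Their Theorem 2.1 gives, station by station, the limits of a statistic for homogeneity in space and of one for trend in time, and leaves the joint law open. Einmahl, Ferreira, de Haan, Neves and Zhou (2022) found the joint law for independent days whose copula is constant in time and lies in a multivariate domain of attraction. B\"ucher and Jennessen (2024) treated serial dependence for one series, and Hu and Hou (2024) a changing tail copula for two. In all this work $m$ is fixed. Yet in the rainfall analysis of Ferreira et al.\ (2017), $m=68$ exceeds the average number $\kappa=k/m\approx44$ of exceedances per station.

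We give finite-sample bounds for the joint law with no assumption on the spatial dependence (Theorems \ref{main} and \ref{bridge}), together with a bootstrap (Theorem \ref{boot}). They allow $\log m=o(\kappa^{1/4})$. Theorem \ref{lower} shows that neither this range nor the rate in Theorem \ref{main} can be improved.

Growing dimension has been studied for other tail statistics, with identically distributed data and one threshold for each coordinate. Chen and Zhou (2026) compare Hill estimators; in our notation they assume $(\log m)^5=o(\kappa)$ under weak dependence and $(\log m)^7=o(\kappa)$ in general. B\"ucher, Choi, Effertz and Volgushev (2026) linearize empirical tail dependence functions with a remainder of order $\{(\log k)^3/\kappa\}^{1/4}$. For sums of bounded independent vectors with unrestricted covariance, Chernozhukov, Chetverikov, Kato and Koike (2026) obtained sharp bounds, in which the third power of the logarithm is critical; see also Lopes and Masini (2026). So for independent days and a known threshold, $(\log m)^3=o(\kappa)$ would suffice. Estimating the common threshold costs exactly one more power, through a remainder of the type studied by Kiefer (1967).

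Only the scedasis is considered here, and not the estimation of the extreme value index. All proofs are in the Appendix.

\section{Methodology}

\subsection{Theoretical framework}

Let $X_i(s_j)$ be the observation on day $i=1,\ldots,n$ at station $s_j$, $j=1,\ldots,m$, with continuous distribution function $F_{i,s_j}$. For an integer $k\ge3$ write
\[
N=nm,\qquad \kappa=k/m,\qquad p=k/N,\qquad L=\log k .
\]
Let $F_Z$ be a continuous distribution function and $U_Z=\{1/(1-F_Z)\}^\leftarrow$. The scedasis functions $c(\cdot,s_j)\ge0$ are continuous on $[0,1]$ and, as in Einmahl et al.\ (2022), normalized by
\[
C_j(t)=\frac1m\int_0^tc(u,s_j)\,du,\qquad \sum_{j=1}^mC_j(1)=1 .
\]
Everything may depend on $n$, except the constants $K$ and $q$ in the following conditions.

\begin{enumerate}
\item[(A)] We have $c\le K$, and there is a number $A$ such that, for all $i,j$,
\[
\left|\frac{1-F_{i,s_j}(x)}{1-F_Z(x)}-c(t,s_j)\right|\le A
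\]
whenever $(i-1)/n\le t\le i/n$ and $p/2\le1-F_Z(x)\le2p$.
\item[(B)] There are independent random elements $\eta_1,\ldots,\eta_{n+q}$ such that the vector $\{X_i(s_j)\}_{j=1}^m$ is a function, which may depend on $i$, of $\eta_i,\ldots,\eta_{i+q}$.
\item[(C)] We have $L^4\le\kappa\le n/4$ and $A\sqrt\kappa\le1$.
\end{enumerate}

Condition (A) combines the usual second order condition on the scedasis with the usual condition on its modulus of continuity. In (B), $q=0$ means independent days, while $q>0$ covers moving maxima, moving averages and storms that cross the network in several days. No domain of attraction condition is used, and tail copulas need not exist.

\subsection{Estimation of the $C$ functions}

Let $X_{N-k,N}$ be the $(k+1)$th largest of all $N$ observations, and put
\[
\hat I_{ij}=1_{\{X_i(s_j)>X_{N-k,N}\}},\qquad I_{ij}=1_{\{X_i(s_j)>U_Z(1/p)\}} .
\]
The estimator of Ferreira et al.\ (2017) and its normalized error are
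\[
\hat C_j(t)=\frac1k\sum_{i\le nt}\hat I_{ij},\qquad \GG_j(t)=\sqrt{mk}\,\{\hat C_j(t)-C_j(t)\}.
\]
Let $W=\{W_j(t)\}$ be a centred Gaussian process with the covariance of the process $\kappa^{-1/2}\sum_{i\le nt}I_{ij}$, indexed by $(j,t)$, and define
\[
G_j(t)=W_j(t)-C_j(t)\sum_{l=1}^mW_l(1).
\]

A \emph{contrast} is a functional $f(x)=a\,x_j(t)+a'x_l(t')$ with $|a|,|a'|\le1$. Given a nonempty set $\mathcal F$ of contrasts and bounded real numbers $y_f$, let
\[
M(x)=\sup_{f\in\mathcal F}\{f(x)-y_f\}.
\]
Thus $\pr\{M(\GG)\le0\}$ is the joint distribution function of all the $f(\GG)$ at the point $(y_f)$. For real random variables, $d_K$ denotes the largest difference between their distribution functions. The Wasserstein distance $d_W$ is the largest difference between their expectations of a 1-Lipschitz function. Finally, let
\[
\rho=\kappa^{-1/4}\sqrt L+A\sqrt\kappa .
\]

\begin{theorem}\label{main}
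Suppose (A)--(C). There is $K_1=K_1(K,q)$ such that, for all $\mathcal F$ and $(y_f)$,
\begin{equation}\label{dW}
d_W\{M(\GG),M(G)\}\le K_1\rho .
\end{equation}
If moreover
\begin{equation}\label{nondeg}
\var f(G)\ge\nu^2>0\qquad(f\in\mathcal F),
\end{equation}
then, with $K_2=K_2(K,q,\nu)$,
\begin{equation}\label{dK}
d_K\{M(\GG),M(G)\}\le K_2\,\rho\sqrt L=K_2\left\{\frac{\log k}{\kappa^{1/4}}+A\sqrt{\kappa\log k}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
For fixed $m$, the conditions of Einmahl et al.\ (2022) imply that $\rho\to0$ and that the covariance of $W$ converges. Then \eqref{dW} gives back the joint limit law of the $\hat C_j$ in their Theorem 3.
\end{remark}

\subsection{Statistical tests for trend and homogeneity}

The hypotheses of Ferreira et al.\ (2017) are
\[
H_{0,j}^{(J1)}:\ C_j(1)=1/m,\qquad H_{0,j}^{(J2)}:\ C_j(t)=tC_j(1)\quad(0\le t\le1).
\]
Their statistics, multiplied by $\sqrt m$, are
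\[
T_j^{(J1)}=\sqrt{mk}\,\Big|\hat C_j(1)-\frac1m\Big|,\qquad
T_j^{(J2)}=\sqrt{mk}\sup_{0\le t\le1}|\hat C_j(t)-t\hat C_j(1)| .
\]
Under the respective hypotheses these equal $|\GG_j(1)|$ and $\sup_t|\GG_j(t)-t\GG_j(1)|$. So for any collection of true hypotheses, the event that each statistic stays below its own critical value has the form $\{M(\GG)\le0\}$.

The bound \eqref{dW} always applies. For \eqref{dK} one needs $\var\,G_j(1)\ge\nu^2$ in the first test, and one restricts the second to $t\in[\tau,1-\tau]$ with $\tau>0$. For independent days the variance of a trend contrast is then at least $\tau^2\kappa^{-1}\sum_i\var(I_{ij})$. When the copula is constant the restriction on $t$ can be dropped.

\begin{theorem}\label{bridge}
Suppose (A)--(C) with $q=0$ and the same copula on all days. Let $H_{0,j}^{(J2)}$ hold for $j\in J$. Put $R_{jl}=\cov(I_{1j},I_{1l})/p$ and assume $R_{jj}\ge\nu^2>0$ for $j\in J$. Let $B_j$, $j\in J$, be jointly Gaussian Brownian bridges with $\cov\{B_j(t),B_l(t')\}=(t\wedge t'-tt')R_{jl}$. Then, for all real $y_j$,
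\[
\Big|\pr\big(T_j^{(J2)}\le y_j,\ j\in J\big)-\pr\big\{\sup_t|B_j(t)|\le y_j,\ j\in J\big\}\Big|\le K_3(\rho\sqrt L)^{1/2},
\]
where $K_3=K_3(K,\nu)$.
\end{theorem}

\subsection{Simultaneous critical values}

Let $e_1,e_2,\ldots$ be independent standard normal variables, independent of the data. Define
\[
W^*_j(t)=\kappa^{-1/2}\sum_{i\le nt/2}e_i(\hat I_{2i,j}-\hat I_{2i-1,j}),\qquad
G^*_j(t)=W^*_j(t)-\hat C_j(t)\sum_{l=1}^mW^*_l(1).
\]
Differencing adjacent days removes the unknown means, so no smoothing of $c$ is needed. Let $\hat z_\alpha$ be the $(1-\alpha)$-quantile of $M(G^*)$ given the data, where $0<\alpha<1$. Write $d_W^*$ and $d_K^*$ for the distances between the conditional law of $M(G^*)$ and the law of $M(\GG)$.

\begin{theorem}\label{boot}
Suppose (A)--(C) with $q=0$, and let $\kappa\to\infty$. Then $d_W^*=O_P(\rho)$, and
\[
\limsup\pr\{M(\GG)>\hat z_\alpha+\delta_n\}\le\alpha\qquad\text{whenever }\delta_n/\rho\to\infty .
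\]
Under \eqref{nondeg} with fixed $\nu$ we also have $d_K^*=O_P(\rho\sqrt L)$. If in addition $\rho\sqrt L\to0$, then $\pr\{M(\GG)>\hat z_\alpha\}\to\alpha$.
\end{theorem}

Take $y_f=0$ and let $\mathcal F$ consist of the contrasts in all $2m$ statistics. Rejecting each hypothesis whose statistic exceeds $\hat z_\alpha+\delta_n$ then controls the probability of any false rejection asymptotically, whichever hypotheses are true. When $\rho\sqrt L\to0$ one may take $\delta_n=o(L^{-1/2})$. The contrasts $\pm x_j(t)$ give confidence bands for all $C_j$ simultaneously.

\section{Analysis of a least favourable network}\label{network}

Let $V_{ig}$ $(i=1,\ldots,n;\ g=0,\ldots,b)$ be independent and uniform on $(0,1)$. The map
\[
\psi(v)=v\quad(v\le p),\qquad \psi(v)=1+p-v\quad(v>p)
\]
preserves the uniform distribution. Form $b$ groups, each consisting of $h$ pairs of stations. On day $i$ the two stations of a pair in group $g\ge1$ record $1/V_{ig}$ and $1/\psi(V_{ig})$. Their order is decided by a fair coin, independently for each day and each pair. The remaining $m-2bh$ stations all record $1/V_{i0}$.

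The days are independent and identically distributed, with standard Pareto margins. So (A) and (B) hold with $c\equiv1$, $A=0$ and $q=0$, and all the null hypotheses are true.

At the threshold $U_Z(1/p)=1/p$ the stations of a group have the same exceedances. With probability bounded away from zero, however, the estimated threshold is lower and admits of the order of $\sqrt\kappa$ further days per group. On these days the coins separate the stations, and the best of the $h$ pairs gains about $\kappa^{-1/4}\sqrt{\log h}$. The Gaussian maximum over the groups fluctuates only on the scale $(\log b)^{-1/2}$.

\begin{theorem}\label{lower}
There are positive absolute constants $Q$, $\kappa_0$ and $K_4$ with the following property. Let $\kappa_0\le\kappa\le n/4$, $m\ge\kappa^Q$, $0\le\tau\le1/4$ and
\[
M(x)=\max_j\sup_{\tau\le t\le1-\tau}|x_j(t)-tx_j(1)| .
\]
Then $b$ and $h$ can be chosen so that, with $\ell=\min(\log m,\kappa^{1/4})$,
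\begin{gather*}
d_W\{M(\GG),M(G)\}\ge K_4\,\kappa^{-1/4}\sqrt\ell,\\
\sup_{x\in\R}\big[\pr\{M(\GG)>x\}-\pr\{M(G)>x\}\big]\ge K_4\,\kappa^{-1/4}\ell .
\end{gather*}
The same holds with the bridges $B$ of Theorem \ref{bridge} in place of $G$.
\end{theorem}

For $m\ge\kappa^Q$ the quantities $\log m$ and $\log k$ are of the same order, and for $\tau=1/4$ condition \eqref{nondeg} holds. Hence the first terms of both \eqref{dW} and \eqref{dK} are of exact order.

Now let $\kappa\to\infty$, with $\kappa\le n/4$ and $A\sqrt{\kappa\log k}\to0$. It follows that the left-hand sides in \eqref{dK} and in Theorem \ref{bridge} tend to zero, uniformly over the dependence structures allowed, \emph{if and only if}
\[
(\log m)^4=o(k/m).
\]
Indeed, if this fails then $\log m$ is at least a constant times $\kappa^{1/4}$ along a subsequence, and Theorem \ref{lower} applies. The error is in the unsafe direction: Gaussian critical values reject too often.

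\begin{remark}
The copula in the example changes its character at the level $p$. A wider range may be available under smoothness conditions on the dependence. We do not claim that the growth condition is necessary for the bootstrap, or that the rate in Theorem \ref{bridge} is optimal.
\end{remark}

\section*{Appendix}

Call two stations duplicates if they have the same observations and the same function $c$. Let $m_0$ be the number of stations left when duplicates are removed. From now on $L$ denotes any number with
\[
\log(m_0\kappa)\le L\le\kappa^{1/4};
\]
the theorems of Section 2 correspond to $L=\log k$. Put $\eps=\kappa^{-1/2}$ and $\sigma=(\eps L)^{1/2}$, so that
\[
\rho=\sigma+A\sqrt\kappa,\qquad A\le\eps\le\sigma^2\le\sigma\le L^{-1/2}\le1 .
\]
The constants in $\lesssim$ and $O(\cdot)$ depend only on $K$ and $q$, and on $\nu$ when a lower bound on variances is assumed. We may take $\kappa$ larger than any such constant, since otherwise (C) bounds $k$ and the upper bounds are trivial. We write $\|x\|=\max_j\sup_t|x_j(t)|$.

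A random variable $\Lambda\ge1$ is called \emph{moderate} if $\pr(\Lambda>z)\le e^{-4Lz}$ for $z\ge1$. Then $\pr(\Lambda>1)\le e^{-4L}$ and $E\Lambda^2\lesssim1$. Three standard facts are used; for the inequalities behind the first two see Boucheron, Lugosi and Massart (2013).

\begin{enumerate}
\item[(F1)] Consider $e^{O(L)}$ sums $\sum_i\zeta_{iv}$, indexed by $v$, with $|\zeta_{iv}|\le a$ and $\sum_iE\zeta_{iv}^2\le s_v^2$. Suppose that in each sum the terms with $i$ in one residue class modulo $2q+1$ are independent. Bernstein's inequality in each class and a union bound give a moderate $\Lambda$ such that, for all $v$,
\[
\Big|\sum_i(\zeta_{iv}-E\zeta_{iv})\Big|\lesssim\Lambda(s_v\sqrt L+aL).
\]
\item[(F2)] Consider $e^{O(L)}$ centred Gaussian processes, each on an interval of length at most $\delta$ or a finite subset of it, with increments of variance at most $s^2|t-t'|$. By the inequalities of Dudley and Borell, the largest of their oscillations is $O\{\Lambda s(\delta L)^{1/2}\}$ with $\Lambda$ moderate.
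\item[(F3)] For $y\in\R^d$ let $\mu(x)=\max_v(x_v-y_v)$. If $Z$ is centred Gaussian in $\R^d$ with $\var Z_v\ge\nu^2$, then for all $y$ and $\delta>0$,
\[
\pr\{|\mu(Z)|\le\delta\}\le2\delta\{(2\log d)^{1/2}+2\}/\nu .
\]
This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017).
\end{enumerate}

The first proposition is a tool. For independent summands its Kolmogorov bound is weaker than those of Chernozhukov et al.\ (2026); for time series see also arXiv:2612.26982. We prove it because we need finite memory together with a version that has no lower bound on the variances. The smooth maximum is used as in Chernozhukov, Chetverikov and Kato (2013), and the cancellation of the third order term by symmetry is due to Fang and Koike (2022). The bound \eqref{overlap} is an integration by parts familiar from spin glasses (Talagrand 2011).

For a matrix $\Gamma$ write $\Gamma[v,w]=\Gamma_{vv}+\Gamma_{ww}-\Gamma_{vw}-\Gamma_{wv}$.

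\begin{proposition}\label{clt}
Let $Z\sim N(0,\Sigma)$ in $\R^d$, with $\log d\lesssim L$ and $\Sigma_{vv}\lesssim1$.
\begin{enumerate}
\item[(a)] Let $\Xi=\sum_i\xi_i$ have covariance $\Sigma$, where $\xi_i$ is a centred function of $\eta_i,\ldots,\eta_{i+q}$ with entries $O(\eps)$. Then $d_W\{\mu(\Xi),\mu(Z)\}\lesssim\sigma$.
\item[(b)] Let $\Xi\sim N(0,\Gamma)$, where for some number $\Lambda\ge1$ and all $v,w$,
\begin{equation}\label{close}
|\Gamma_{vw}-\Sigma_{vw}|\lesssim\Lambda\sigma^2,\qquad
|\Gamma[v,w]-\Sigma[v,w]|\lesssim\Lambda\eps\{1+(L\Sigma[v,w])^{1/2}\}.
\end{equation}
Then $d_W\{\mu(\Xi),\mu(Z)\}\lesssim\Lambda^2\sigma$.
\end{enumerate}
If all $\Sigma_{vv}\ge\nu^2$, the same bounds multiplied by $\sqrt L$ hold for $d_K$.
\end{proposition}

\begin{proof}
Let $\beta=L/\sigma$, so that $\beta\eps=\sigma$, and put
\[
\Psi(x)=\beta^{-1}\log\sum_ve^{\beta(x_v-y_v)}.
\]
Then $0\le\Psi-\mu\lesssim\sigma$. The gradient $\pi$ of $\Psi$ is a probability vector. The $l$th derivative of $\Psi$ in given directions is $\beta^{l-1}$ times their joint cumulant under $\pi$.

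Let $H=g\circ\Psi$, where $|g^{(l)}|\lesssim\sigma^{1-l}$ for $l=1,\ldots,4$. Take $Z$ independent of everything else, put $Z_t=\sqrt t\,\Xi+\sqrt{1-t}\,Z$, and evaluate $\pi$ at $Z_t$. Let $\chi$ be the indicator that $\Psi(Z_t)$ lies within distance $O(\sigma)$ of the support of $g'$, and define
\[
\Theta=L\sum_{v,w}\pi_v\pi_w\Sigma[v,w].
\]
Since $\langle\nabla^2\Psi,\Sigma\rangle=\Theta/(2\sigma)$, Gaussian integration by parts gives
\begin{equation}\label{overlap}
E\Theta=\frac{2\sigma E(Z\cdot\pi)}{\sqrt{1-t}}\le\frac{2\sigma E\max_vZ_v}{\sqrt{1-t}}\lesssim\frac{\sigma\sqrt L}{\sqrt{1-t}} .
\end{equation}
We shall show that
\begin{equation}\label{deriv}
\left|\frac d{dt}EH(Z_t)\right|\lesssim\sigma E\{\chi(\Lambda^2+\Theta)\},
\end{equation}
where in case (a) $\Lambda$ is a moderate variable independent of $Z$.

We have $\nabla^2H=g''\pi\pi^T+g'\beta(\mathrm{diag}\,\pi-\pi\pi^T)$. So for any $\Gamma$ satisfying \eqref{close}, Jensen's inequality gives
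\begin{equation}\label{second}
|\langle\nabla^2H(Z_t),\Gamma-\Sigma\rangle|\lesssim\chi\Lambda\{\sigma+\beta\eps(1+\Theta^{1/2})\}\lesssim\sigma\chi(\Lambda^2+\Theta).
\end{equation}
In case (b) the derivative in \eqref{deriv} equals $\frac12E\langle\nabla^2H(Z_t),\Gamma-\Sigma\rangle$, and \eqref{deriv} follows.

In case (a), let $\Xi=\sum_J\Xi_J$ be the Hoeffding decomposition with respect to the $\eta_i$. Only nonempty sets $J$ contained in $q+1$ consecutive integers occur, and each $\Xi_J$ has entries $O(\eps)$. Put $\tilde\Xi=\sum_J\Xi_J/|J|$. Let $D_i$ and $\tilde D_i$ be the amounts by which $\Xi$ and $\tilde\Xi$ decrease when $\eta_i$ is replaced by an independent copy $\eta_i'$. They have entries $O(\eps)$ and depend only on $\eta_{i-q},\ldots,\eta_{i+q},\eta_i'$. With $\Gamma=\frac12\sum_i\tilde D_iD_i^T$, orthogonality of the $\Xi_J$ gives, for every vector $a$,
\[
\sum_iE(\tilde D_i\mid\eta)=\Xi,\qquad E\Gamma=\Sigma,\qquad
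\sum_iE\{(a\cdot D_i)^2+(a\cdot\tilde D_i)^2\}\lesssim a^T\Sigma a .
\]

Apply (F1) to $\Gamma_{vw}$, to $\Gamma[v,w]$ and to the two sums in the next display. All terms are $O(\eps^2)$. We may take $s^2\lesssim\eps^2$ for $\Gamma_{vw}$ and the first sum, and $s^2\lesssim\eps^2\Sigma[v,w]$ for $\Gamma[v,w]$ and the second. We obtain a moderate $\Lambda$ for which \eqref{close} holds and
\begin{equation}\label{squares}
\begin{gathered}
\sum_iD_{iv}^2\lesssim\Lambda,\\
\sum_i\{(D_{iv}-D_{iw})^2+(\tilde D_{iv}-\tilde D_{iw})^2\}\lesssim\Sigma[v,w]+\Lambda^2\eps^2L .
\end{gathered}
\end{equation}

Exchanging $\eta_i$ and $\eta_i'$ changes the signs of $D_i$ and $\tilde D_i$, and exchanges $Z_t$ with $Z_t-\sqrt tD_i$. Hence
\[
E\{\Xi\cdot\nabla H(Z_t)\}=\frac12\sum_iE\big[\tilde D_i\cdot\{\nabla H(Z_t)-\nabla H(Z_t-\sqrt tD_i)\}\big].
\]
Write each difference as an integral along the segment and apply the trapezoidal rule. By the same exchange, the two endpoint terms have equal expectations. Integrating by parts in $Z$ as well, we find
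\[
\frac d{dt}EH(Z_t)=\frac12E\langle\nabla^2H(Z_t),\Gamma-\Sigma\rangle+O\Big(\sum_iE\sup\big|\nabla^4H[\tilde D_i,D_i,D_i,D_i]\big|\Big),
\]
where the supremum is over the segment. The first term is covered by \eqref{second}.

Along the segment $\Psi$ changes by $O(\eps)$, and each $\pi_v$ by a bounded factor, because $\beta\eps\le1$. Expand $\nabla^4H$ by the chain rule. The term with four first derivatives of $\Psi$ is $O(\chi\sigma^{-3}\eps^2\sum_v\pi_vD_{iv}^2)$. Every other term contains a cumulant of order at least two. Since $\sigma^{-1}\le\beta$, it is $O\{\chi\beta^3\eps^2(\var_\pi D_i+\var_\pi\tilde D_i)\}$. Now $\sigma^{-3}\eps^2\le\sigma$ and $\beta^3\eps^2=L\sigma$. By \eqref{squares}, the sum over $i$ is therefore
\[
O\{\sigma\chi(\Lambda+\Theta+\Lambda^2\eps^2L^2)\}.
\]
As $\eps L\le1$, this proves \eqref{deriv}.

For $d_W$, let $g$ be a given 1-Lipschitz function smoothed on the scale $\sigma$. Integrate \eqref{deriv} over $t$, using \eqref{overlap} and $\sigma\sqrt L\le1$. Replacing $H$ by the given function of $\mu$ costs $O(\sigma)$.

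For $d_K$, let $g/\sigma$ decrease smoothly from 1 to 0 on an interval of length $\sigma$. Conditionally on everything except $Z$, (F3) bounds the mean of $\chi$ by $O\{\sigma\sqrt L(1-t)^{-1/2}\}$. With \eqref{overlap} and \eqref{deriv}, the means of $H(\Xi)/\sigma$ and $H(Z)/\sigma$ differ by $O(\sigma\sqrt L\,E\Lambda^2)$. Place the interval just to the left and just to the right of a given point, at distance $O(\sigma)$, and apply (F3) once more.
\end{proof}

Next we linearize the estimator. For $1/2\le u\le2$ define
\begin{gather*}
I_{ij}(u)=1_{[X_i(s_j)>U_Z\{1/(pu)\}]},\qquad S_j(t,u)=\eps\sum_{i\le nt}\{I_{ij}(u)-EI_{ij}(u)\},\\
Y=\frac1m\sum_jS_j(1,1),\qquad \SL_j(t)=S_j(t,1)-mC_j(t)Y .
\end{gather*}
The process $\SL$ has the covariance of $G$. By (A) and (B), $\var\,S_j(t,1)\lesssim1$, and hence $EY^2\lesssim1$. Divide $[0,1]$ into $\lceil\kappa\rceil$ closed cells of equal length. Let $\omega(x)$ be the largest oscillation of any $x_j$ within a cell.

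\begin{proposition}\label{lin}
There is a moderate $\Lambda$ such that $\|\SL\|\lesssim\Lambda\sqrt L$ and, on the event $\Omega=\{\Lambda=1\}$, the following hold.
\begin{enumerate}
\item[(a)] There are $u_-<u_+$ in $[1/2,2]$ with $I_{ij}(u_-)\le\hat I_{ij}\le I_{ij}(u_+)$ for all $i,j$, and
\[
|\sqrt\kappa(u_\pm-1)+Y|\lesssim\rho(1+|Y|).
\]
\item[(b)] We have $\|\GG-\SL\|\lesssim\rho(1+|Y|)$, $|Y|\lesssim\sqrt L$ and $\omega(\SL)\lesssim\sigma$.
\item[(c)] Each station has $O(L)$ exceedances of $X_{N-k,N}$ in each cell.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z=\sqrt\kappa(u-1)$. By (A), $EI_{ij}(u)=pu\{c(t,s_j)+O(A)\}$ for $(i-1)/n\le t\le i/n$. Therefore
\begin{equation}\label{count}
\eps\sum_{i\le nt}I_{ij}(u)-\sqrt\kappa\,mC_j(t)=S_j(t,u)+z\,mC_j(t)+O(A\sqrt\kappa+\eps).
\end{equation}
Restrict $u$ to the grid of points in $[1/2,2]$ for which $\kappa(u-1)$ is an integer. Apply (F1), with $a=\eps$, to three families of sums:
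\begin{itemize}
\item $S_j(t,u)$ at the endpoints $t$ of the cells, with $s^2\lesssim1$;
\item $S_j(t,u)-S_j(t,1)$ at these endpoints, with $s^2\lesssim|u-1|+A$;
\item the increments of $S_j(\cdot,u)$ over the cells, with $s^2\lesssim\eps^2$.
\end{itemize}
There are $O(m_0\kappa^2)=e^{O(L)}$ distinct sums. The expected count in a cell is $O(1)$, so every such count is $O(\Lambda L)$. Consequently $S_j(\cdot,u)$ oscillates by $O(\Lambda\sigma^2)$ within a cell. This gives the bounds on $\|\SL\|$, $|Y|$ and $\omega(\SL)$. It also shows that on $\Omega$, for all $t$ and all grid points $u$,
\begin{equation}\label{modulus}
|S_j(t,u)-S_j(t,1)|\lesssim\{L(|u-1|+A)\}^{1/2}+\sigma^2\lesssim\sigma(1+|z|)^{1/2}.
\end{equation}

Let $P(u)=\sum_{i,j}I_{ij}(u)$. Averaging \eqref{count} over $j$ at $t=1$ gives, on $\Omega$,
\begin{equation}\label{pooled}
\eps\{P(u)-k\}/m=z+Y+O\{\sigma(1+|z|)^{1/2}+A\sqrt\kappa\}.
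\end{equation}
Since $|Y|\lesssim\kappa^{1/8}$, the right-hand side is negative at the first grid point and positive at the last. So there are adjacent grid points with $P(u_-)\le k<P(u_+)$. These inequalities imply $I_{ij}(u_-)\le\hat I_{ij}\le I_{ij}(u_+)$, whether or not there are ties, and (c) follows.

The corresponding values $z_\pm$ differ by $\eps$, so \eqref{pooled} yields
\[
|z_\pm+Y|\lesssim\sigma(1+|z_\pm|)^{1/2}+A\sqrt\kappa .
\]
As $\sigma\le1$ and $A\sqrt\kappa\le1$, we get first $1+|z_\pm|\lesssim1+|Y|$ and then (a). Finally, $\GG_j(t)$ lies between the values of \eqref{count} at $u_-$ and $u_+$. By (a) and \eqref{modulus}, both values equal $\SL_j(t)+O\{\rho(1+|Y|)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Partition the contrasts into classes in which the two stations are fixed up to duplicates, $t$ and $t'$ stay in fixed cells, and $a$ and $a'$ vary by at most $1/\kappa$. There are $O(m_0^2\kappa^4)=e^{O(L)}$ classes. In each class $v$ that meets $\mathcal F$ choose $f_v\in\mathcal F$, and let $y_v$ be the infimum of $y_f$ over the members of $\mathcal F$ in that class. Write $x^\flat=\{f_v(x)\}_v$. Then
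\begin{equation}\label{disc}
|M(x)-\mu(x^\flat)|\lesssim\omega(x)+\|x\|/\kappa .
\end{equation}
The increments of $W_j$ between points $t,t'\in\{i/n\}$ have variance $O(|t-t'|)$. So (F2) and \eqref{disc} give, with $Z=G^\flat$ and a moderate $\Lambda'$,
\begin{equation}\label{gaussdisc}
|M(G)-\mu(Z)|\lesssim\Lambda'\eps\sqrt L .
\end{equation}
By Proposition \ref{lin} and \eqref{disc},
\begin{equation}\label{empdisc}
|M(\GG)-\mu(\SL^\flat)|\lesssim\rho(1+|Y|)\qquad\text{on }\Omega .
\end{equation}
The vector $\SL^\flat$ satisfies the conditions of Proposition \ref{clt}(a). Since $\pr(\Omega^c)\le e^{-4L}\le\sigma$, we conclude that for every admissible $L$ and every 1-Lipschitz $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{BL}
|E\varphi\{M(\GG)\}-E\varphi\{M(G)\}|\lesssim\rho .
\end{equation}
Now take $L=\log k$. Off $\Omega$, the left-hand side of \eqref{empdisc} is at most $2\|\GG\|+2\|\SL\|\lesssim k+\Lambda\sqrt L$. Its expectation over $\Omega^c$ is $O(1/k)$. So $\varphi$ need not be bounded, and \eqref{dW} follows.

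For \eqref{dK} it suffices to compare the distribution functions at 0, because the $y_f$ are arbitrary. We may assume that $\rho\sqrt L$ is small. By \eqref{empdisc} there is $a\asymp\rho$ such that, on $\Omega$,
\[
\mu(\SL^\flat)-a|Y|-a\le M(\GG)\le\mu(\SL^\flat)+a|Y|+a .
\]
Apply Proposition \ref{clt}(a) to the vector with coordinates $\SL_v^\flat+aY$, to the vector with coordinates $\SL_v^\flat-aY$, and to their concatenation. All variances are at least $\nu^2/4$. This approximates the distribution functions of $\mu(\SL^\flat)+aY$, of $\mu(\SL^\flat)-aY$ and of their maximum, and hence, by inclusion and exclusion, that of their minimum. Thus, at a cost $O(\sigma\sqrt L)$, we may replace $(\SL^\flat,Y)$ in the two bounds by $(Z,\bar W)$, where $\bar W=m^{-1}\sum_jW_j(1)$.

It remains to bound $\pr\{|\mu(Z)|\le a(1+|\bar W|)\}$. Tilting the law by $e^{\pm\bar W}$ only shifts the mean of $Z$, and (F3) holds for every $y$. Hence
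\[
E\big[e^{|\bar W|}1_{\{|\mu(Z)|\le\delta\}}\big]\lesssim\delta\sqrt L\qquad(\delta>0).
\]
Splitting according to $l\le|\bar W|<l+1$, we obtain
\[
\pr\{|\mu(Z)|\le a(1+|\bar W|)\}\lesssim\sum_{l\ge0}e^{-l}a(l+2)\sqrt L\lesssim\rho\sqrt L .
\]
So $d_K\{M(\GG),\mu(Z)\}\lesssim\rho\sqrt L$. Finally, \eqref{gaussdisc} and (F3) allow us to replace $\mu(Z)$ by $M(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bridge}]
Let $M(x)=\max_{j\in J}\{\sup_t|x_j(t)-tx_j(1)|-y_j\}$. Under the hypotheses, $M(G)=M(W)$.

The vectors with entries $U_{ij}=1-F_{i,s_j}\{X_i(s_j)\}$ are independent and identically distributed. With $p_{ij}=EI_{ij}$ we have $I_{ij}=1_{\{U_{ij}<p_{ij}\}}$ almost surely, and $|p_{ij}-p_{1j}|\le2pA$ for $j\in J$. Let $(W,W^\circ)$ be centred Gaussian, with the joint covariance of the normalized partial sums of $I_{ij}$ and of $1_{\{U_{ij}<p_{1j}\}}$, $j\in J$.

The increments of $W_j-W_j^\circ$ have variance $O(A|t-t'|)$ on $\{i/n\}$. So (F2) gives $E\|W-W^\circ\|\lesssim(AL)^{1/2}\le\sigma$. Further, $W^\circ$ is a Brownian motion with covariance matrix $R$, observed at the times $\lfloor nt\rfloor/n$. The expected maximal error of this discretization is of order at most $\{(L+\log n)/n\}^{1/2}\lesssim\sigma$. Hence
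\begin{equation}\label{GB}
d_W\{M(G),M(B)\}\lesssim\sigma .
\end{equation}

We claim that, for all $(y_j)$ and $0<\delta\le1$,
\begin{equation}\label{anti}
\pr\{0\le M(B)\le\delta\}\lesssim\delta\sqrt L .
\end{equation}
If some $y_j\le0$, the probability is at most $\pr\{\sup_tB_j(t)\le\delta\}=1-\exp(-2\delta^2/R_{jj})\lesssim\delta$. Otherwise let $\theta$ be the first time at which some $|B_j|$ reaches $y_j$, and let $j$ be the first such station. By time reversal, the probability is at most $2\pr\{\theta\le1/2,\ M(B)\le\delta\}$.

The vector $B$ is a linear image of a standard multivariate Brownian bridge, which is a strong Markov process. Given its past at $\theta\le1/2$, the process $\pm B_j$ is therefore a bridge from $y_j$ to 0. It stays below $y_j+\delta$ with probability
\[
1-\exp\left\{-\frac{2\delta(y_j+\delta)}{R_{jj}(1-\theta)}\right\}\lesssim\delta(1+y_j)\le\delta(1+\|B\|).
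\]
Since $E\|B\|\lesssim\sqrt L$, \eqref{anti} follows.

By \eqref{dW}, \eqref{GB} and \eqref{anti}, $d_K\{M(\GG),M(B)\}\lesssim\rho/\delta+\delta\sqrt L$. We may assume $\rho\sqrt L\le1$, and we take $\delta=(\rho/\sqrt L)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Define $W^\dagger$ like $W^*$, with $I_{ij}-p_{ij}$ in place of $\hat I_{ij}$, and put $G_j^\dagger(t)=W_j^\dagger(t)-C_j(t)\sum_lW_l^\dagger(1)$. Write $\var^*$ for variance given the data, and work on $\Omega$.

The nonzero differences $\hat I_{ij}-I_{ij}$ all have the same sign. So \eqref{count} and Proposition \ref{lin} give
\[
\eps\sum_i|\hat I_{ij}-I_{ij}|=|\GG_j(1)-S_j(1,1)|+O(1)\lesssim1+|Y| .
\]
Also $|p_{2i,j}-p_{2i-1,j}|\le2pA$, by (A) at $t=(2i-1)/n$. Hence
\[
\var^*\{W_j^*(t)-W_j^\dagger(t)\}\lesssim\eps(1+|Y|)+pA^2\lesssim\eps(1+|Y|).
\]
Moreover, $m|\hat C_j(t)-C_j(t)|=\eps|\GG_j(t)|\lesssim\eps\sqrt L\le\sqrt\eps$, and $\var^*W_j^*(1)\le m\hat C_j(1)\lesssim1$. It follows that
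\[
\var^*\{f_v(G^*)-f_v(G^\dagger)\}\lesssim\eps(1+|Y|)\qquad\text{for all }v .
\]

By Proposition \ref{lin}(c), $m\hat C_j$ increases by $O(L/\kappa)$ over a cell, and the increment of $W_j^*$ over a cell has conditional variance $O(\eps^2L)$. The increments of $W^*_j$ are conditionally independent. So L\'evy's maximal inequality, a union bound and \eqref{disc} give
\begin{equation}\label{bootlin}
|M(G^*)-\mu(G^{\dagger\flat})|\lesssim\Lambda'\sigma(1+|Y|),
\end{equation}
where $\Lambda'$ is moderate conditionally on the data.

Given the data, $G^{\dagger\flat}$ is centred Gaussian with covariance $\Gamma=\sum_i\zeta_i\zeta_i^T$, where the $\zeta_i$ are independent vectors with entries $O(\eps)$. The matrix $\Sigma=E\Gamma$ is the covariance of $G'^\flat$, where $G'$ is formed like $G$ from $W_j(2\lfloor nt/2\rfloor/n)$. We have $\|G'-G\|\lesssim\omega(W)$ and $\var\{f(G')-f(G)\}\lesssim1/n$. Thus \eqref{gaussdisc} remains true with $G'^\flat$ in place of $Z$, and \eqref{nondeg} remains true for $G'$ with $\nu/2$.

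Applying (F1) to $\Gamma_{vw}$ and $\Gamma[v,w]$ gives \eqref{close} with a moderate $\Lambda''$. Now combine Proposition \ref{clt}(b) with \eqref{bootlin}, \eqref{gaussdisc} and Theorem \ref{main}, using (F3) to absorb the perturbations in the case of $d_K$. On $\Omega$ this gives
\[
d_W^*\lesssim\rho(\Lambda''^2+|Y|),\qquad\text{and under \eqref{nondeg},}\quad d_K^*\lesssim\rho\sqrt L(\Lambda''^2+|Y|).
\]
Since $\Lambda''^2+|Y|=O_P(1)$ and $\pr(\Omega)\to1$, both rates follow.

Choose $w_n$ with $w_n/\rho\to\infty$ and $w_n/\delta_n\to0$. Distribution functions $F_1,F_2$ at Wasserstein distance at most $w_n$ satisfy $F_1(x)\le F_2(x+\delta_n)+w_n/\delta_n$. So with probability tending to one, $\hat z_\alpha+\delta_n$ is at least the $(1-\alpha-w_n/\delta_n)$-quantile of $M(\GG)$. This proves the first assertion on the level.

For the second, $d_K^*\to0$ in probability. So with probability tending to one, $\hat z_\alpha$ lies between two deterministic quantiles of $M(\GG)$ whose levels tend to $1-\alpha$. The atoms of $M(\GG)$ have mass $O(\rho\sqrt L)$, since $\mu(Z)$ has none.
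\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $Q\ge4$, to be fixed at the end. The constants implied below do not depend on $Q$, and $o(1)$ refers to $\kappa\to\infty$ with $Q$ fixed. Put
\[
\lambda=\ell/Q,\qquad b=\lceil e^\lambda\rceil,\qquad h=\lceil e^{\ell/2}\rceil .
\]
For large $\kappa$ we have $\lambda\ge\log\kappa$, and $2bh\le8m^{3/4}=o(m)$.

Consider also the \emph{auxiliary} network without coins, in which the first station of each pair always records $1/V_{ig}$. Denote its error process by $\GG^\circ$. The two networks have the same pooled sample, hence the same threshold. They also have the same indicators $I_{ij}$, hence the same $\SL$, $Y$ and $G$.

The auxiliary network has $m_0=2b+1$, so $L=4\lambda$ is admissible for it. With this $L$,
\[
\rho=\sigma=2(\eps\lambda)^{1/2}=o(1),\qquad \sigma\sqrt\lambda\le1 .
\]
Proposition \ref{lin} and \eqref{BL} will be applied to the auxiliary network only. The argument for \eqref{GB} also applies with this $L$ and any of the time ranges used below. Here $B$ consists of copies of $b+1$ independent bridges $B_0,\ldots,B_b$ with variance parameter $1-p$.

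\emph{Step 1: the position of the maximum.}
Let $x_0=\{(1-p)(\log b)/2\}^{1/2}$. Kolmogorov's formula gives $\pr\{\sup_t|B_g(t)|>x\}\sim2\exp\{-2x^2/(1-p)\}$ as $x\to\infty$. Hence
\[
\max_{g\ge1}\sup_t|B_g(t)|=x_0+O_P(\lambda^{-1/2}).
\]
For $t\notin[1/4,3/4]$ the variance is at most $3(1-p)/16$. By Borell's inequality, the maximum over these $t$ is at most $\{\sqrt3/2+o_P(1)\}x_0$. The bridge $B_0$ is $O_P(1)$.

Apply \eqref{BL} and \eqref{GB} to each of these maxima. Since $\sigma\le\lambda^{-1/2}$, Markov's inequality transfers the statements to $\GG^\circ$. So for each $\gamma>0$ there is $K_\gamma$, not depending on $Q$, such that the following holds with probability at least $1-\gamma-o(1)$:
\begin{equation}\label{loc}
|M(\GG^\circ)-x_0|\le K_\gamma\lambda^{-1/2},
\end{equation}
and the supremum defining $M(\GG^\circ)$ is unchanged when restricted to groups $g\ge1$ and $t\in[1/4,3/4]$.

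\emph{Step 2: a low threshold.}
All but a fraction $o(1)$ of the stations record $1/V_{i0}$. So $Y$ is asymptotically normal with variance $1-p\in[3/4,1]$, and $\pr(-3\le Y\le-2)\ge2\gamma_0$ for an absolute constant $\gamma_0>0$. On $\Omega\cap\{-3\le Y\le-2\}$, Proposition \ref{lin}(a) gives $u_-\ge1+\eps$ for large $\kappa$.

On that event, consider a day with $p<V_{ig}<p(1+\eps)$. Then $V_{ig}<pu_-$, while $\psi(V_{ig})>1/2\ge pu_+$. So exactly one station of each pair in group $g$ exceeds the pooled threshold. The number of such days is binomial with mean $\sqrt\kappa$. It is at least $\sqrt\kappa/2$ in every group, except with probability at most $be^{-\sqrt\kappa/8}=o(1)$.

Let $\mathcal E$ be the intersection of all these events with that of Step 1 for $\gamma=\gamma_0/2$. Then $\mathcal E$ depends only on the $V_{ig}$, and $\pr(\mathcal E)\ge\gamma_0$ for large $\kappa$.

\emph{Step 3: the gain from the coins.}
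Condition on the $V_{ig}$. Choose a station, a time $t$ and a sign for which the contrast $\pm\{\GG_j^\circ(t)-t\GG^\circ_j(1)\}$ is at least $M(\GG^\circ)-\sigma$. On $\mathcal E$, choose them in a group $g\ge1$ and with $t\in[1/4,3/4]$.

If the station belongs to no pair, the coins do not affect it. Otherwise its partner has the same process $\SL_j$. By Proposition \ref{lin}(b), the average of the contrast over the pair is then at least $M(\GG^\circ)-O\{\sigma(1+|Y|)\}$ on $\Omega$. This average is the same for all $h$ pairs of the group, and the coins do not change it. In either case,
\[
M(\GG)\ge M(\GG^\circ)-O\{\sigma(1+|Y|)\}\qquad\text{on }\Omega .
\]

In the network with coins, the contrast at the first station of a pair equals the average plus
\[
\frac\eps2\sum_i\theta_i\,(1_{\{i\le nt\}}-t).
\]
The sum runs over the days on which exactly one station of the pair exceeds the threshold. The $\theta_i$ are fair signs, independent over days and pairs. On $\mathcal E$ there are at least $\sqrt\kappa/2$ terms, each of modulus at least $1/4$.

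Split the terms into $r=\lfloor(\log h)/3\rfloor\asymp\ell$ blocks of at least $\sqrt\kappa/(4r)$ terms. By the Paley--Zygmund inequality and symmetry, a block sum exceeds half its standard deviation with probability at least $3/32>e^{-3}$. Half the standard deviation is at least $\kappa^{1/4}/(16\sqrt r)$. All $r$ blocks exceed this value with probability at least $e^{-3r}\ge1/h$. Hence, with conditional probability at least $1-(1-1/h)^h\ge1/2$, some pair gains at least
\[
s=(\eps r)^{1/2}/32\asymp\kappa^{-1/4}\sqrt\ell\asymp\sqrt Q\,\sigma .
\]
We have thus found an event $\mathcal E'\subset\mathcal E$ with $\pr(\mathcal E')\ge\gamma_0/2$ such that
\begin{equation}\label{gain}
M(\GG)\ge M(\GG^\circ)+s1_{\mathcal E'}-O\{\sigma(1+|Y|)\}\qquad\text{on }\Omega .
\end{equation}

\emph{Step 4: conclusion.}
Let $\varphi(x)$ be the point nearest to $x-x_0$ in the interval $[-K_\gamma\lambda^{-1/2},K_\gamma\lambda^{-1/2}+s]$. This interval has length $O(\lambda^{-1/2})=o(1)$, because $s\lesssim\ell^{-1/2}$. The function $\varphi$ is nondecreasing and 1-Lipschitz. By \eqref{loc}, \eqref{gain} and \eqref{BL},
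\[
E\varphi\{M(\GG)\}\ge E\varphi\{M(\GG^\circ)\}+\frac{\gamma_0s}2-O(\sigma)\ge E\varphi\{M(G)\}+\frac{\gamma_0s}2-O(\sigma).
\]
By \eqref{GB} the same is true with $B$ in place of $G$. Fix $Q$ so large that the term $O(\sigma)$ is at most $\gamma_0s/4$, and then fix $\kappa_0$. The bound on $d_W$ follows.

The difference of the two expectations is the integral of $\pr\{M(\GG)>x\}-\pr\{M(G)>x\}$ over an interval of length $O(\lambda^{-1/2})$. At some $x$ the integrand is therefore at least a constant times $s\sqrt\lambda$, which is of order $Q^{-1/2}\kappa^{-1/4}\ell$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item B\"ucher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
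\item B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} 30.
\item Chen, L. and Zhou, C. (2026). High-dimensional inference for extreme value indices. arXiv:2407.20491.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Statist. Soc. B} 78.
\item Einmahl, J.H.J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \emph{Ann. Statist.} 50.
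\item Fang, X. and Koike, Y. (2022). New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. \emph{Ann. Appl. Probab.} 32.
\item Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.
\item Gaussian approximation for maxima under physical dependence (2026). Preprint, arXiv:2612.26982.
\item Hu, Y. and Hou, Y. (2024). Bootstrap-based inference for bivariate heteroscedastic extremes with a changing tail copula. arXiv:2411.15819.
\item Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38.
\item Lopes, M.E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol. I. Springer.
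\end{list}

\end{document}
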